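# The density of a conditional expectation when the errors are normal but not known to be: three replicates and six

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study inference on the density of $Y=\mathrm E(X|Z)$ from $n$ groups of $m$ replicates, with $m$ fixed, when the errors are normal but the analyst may not assume so. Three replicates determine the density among all models with mean-zero errors. Two do so only when the error variance is constant. Our main result is a second threshold, at six. We consider confidence intervals for the density smoothed by a fixed band-limited kernel, and require coverage for every model obeying a conditional sub-Gaussian bound on $X$. Take a normal model in this class whose conditional mean and variance have a joint density bounded below on some open set. There the shortest expected length stays away from zero for $m\le2$, lies between two negative powers of $\log n$ for $m=3,4,5$, and has exact order $n^{-1/2}$ for $m\ge6$.

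**Keywords and phrases:** Density deconvolution, heteroscedastic errors, honest confidence intervals, exchangeability, repeated measurements.

## 1. Introduction

This paper asks how many replicates can take the place of a normality assumption when one estimates the density of a conditional expectation. Consider a laboratory that assays each of many batches a few times and wants the density of the true content across batches. The assay is unbiased, but its precision changes from batch to batch. If the errors are known to be normal, two assays per batch are enough to remove their effect. Suppose the errors are in fact normal, but an auditor will accept only an analysis that is valid whatever their shape. How many assays per batch are needed then?

We use the framework of Steckley, Henderson, Ruppert, Yang, Apley and Staum [11]:

1. A random element $Z$ is drawn and is not observed. We write $P$ for the conditional distribution of $X$ given $Z$.
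2. The mean $Y=\mu(P)$ exists and has a Lebesgue density $f$.
3. Given $Z$, a *row* $X_1,\dots,X_m$ is drawn i.i.d. from $P$. We observe $n$ independent rows.

The distribution of the error $X-Y$ may depend on $Z$ in any way. A *model* is thus a law $\Pi$ for the random distribution $P$, and a row has law
$$Q_m(\Pi)=\int P^{\otimes m}\,\Pi(dP).$$

The rates in [11] are derived for normal errors whose variance is random given $Y$, while the estimators there are meant to be used without knowing the error distribution. Their measurement-error bias disappears because $m\to\infty$. The sodium example of that paper, however, has $m=5$. With $m$ fixed, no method can succeed at every model: Bernoulli replicates reveal only $m$ moments of $Y$. One can still ask for a confidence interval that is valid for every error shape and short when the errors are normal. The data must then rule out non-normal errors whose effects cancel across batches.

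We obtain three results. First, three replicates rule out exact cancellation, and two do not unless the variance is constant. Second, under a tail bound, six replicates give an interval for the kernel-smoothed density whose length at normal models is $O(n^{-1/2})$, as if normality were known. Third, when the conditional mean and variance range over an open set, five replicates allow cancellation to exponential accuracy. No valid interval then shrinks at any polynomial rate. With three, four or five replicates the best length lies between two powers of $\log n$.

Deconvolution methods for replicated data restrict the errors of every competing model. The errors are independent of $Y$ in [3] and normal in [6, 10]. Our starting point is the conditionally unbiased statistic of McIntyre and Stefanski [6]. We require coverage over a large class and measure length at a particular member, following Low [5].

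The closest work on determination concerns mixtures and exchangeable sequences. Vandermeulen and Scott [13] show that four replicates determine a finite mixture of linearly independent components among finite mixtures. We borrow their device of placing components on a line. Smith [9] characterizes location-scale mixtures of i.i.d. normal sequences by centred spherical symmetry of all finite-dimensional laws. Newman [7] proved that an infinite exchangeable sequence with four jointly Gaussian terms is Gaussian, and Zheng and Zhou [14] reduced four to two. Newman [8] then showed that a spherically symmetric triple forces a scale mixture of centred normal sequences, while a pair does not.

Our Theorem 1 is the counterpart of that last result when the mean is random too, and we treat it as a preliminary. These theorems concern exact equality of laws. The main point here is that, in finite samples, three to five replicates behave very differently from six. We know of no earlier result of this kind.

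Section 2 states the results, and Section 3 constructs the intervals. Section 4 returns to two examples of [11]. The remaining proofs are in the Appendix.

## 2. Determining the density and convergence results

Write $v=v(P)$ for the conditional variance. We call the true model $\Pi_0$ *normal* if it satisfies:

**A1.** Almost surely, $P=N(\mu,v)$ with $v>0$.

### 2.1. Determination results: Two and three replicates

Say that $m$ replicates *determine* $f$ at $\Pi_0$ if every model $\Pi$ with $Q_m(\Pi)=Q_m(\Pi_0)$ gives $Y$ the same density. Put
$$\omega=e^{2\pi i/3},\qquad W=X_1+\omega X_2+\omega^2X_3 .$$
Up to scale, $W$ is the vector of residuals of three replicates, written as a complex number.

**Theorem 1.**

1. If the law of $W$ is invariant under rotations of $\mathbb C$, then $P$ is almost surely normal or a point mass.
2. If $\Pi_0$ satisfies A1 and $Q_3(\Pi)=Q_3(\Pi_0)$, then $\Pi=\Pi_0$. In particular, three replicates determine $f$.
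3. If $\Pi_0$ satisfies A1, two replicates determine $f$ if and only if $v$ is almost surely constant.

No tail condition is needed. The "if" half of part 3 is essentially the argument of [14].

### 2.2. Convergence results: Honest intervals

Our lower bounds for $m\le5$ concern the case emphasized in [11], where the variance is not a function of the mean.

**A2.** On some nonempty open rectangle $I\times J$, the law of $(\mu,v)$ is at least a positive multiple of Lebesgue measure.

This holds if the joint density of $(\mu,v)$ is positive and continuous at one point with $v>0$. For competing models we impose only a tail bound, with a known constant $B$.

**A3.** Almost surely, $\int e^{x^2/B}P(dx)\le2$.

Let $\mathcal M$ be the class of models satisfying A3. In this class $Y$ is bounded, but the errors may be skewed or discrete, and may have a different shape in every batch.

Fix a kernel $K(y)=\int_{-1}^1e^{ity}\kappa(t)\,dt\not\equiv0$, where $\kappa$ is real, even and bounded. The Fejér and sinc kernels are examples. Fix a point $x_0$ and a bandwidth $h\in(0,1]$, and set
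$$g(y)=\frac1hK\Big(\frac{x_0-y}h\Big),\qquad f_h(x_0)=\mathrm E\,g(Y).$$
This is the mean of the kernel estimator one would use if $Y$ were observed. Taking it as the target separates measurement error from smoothing bias.

Fix $\alpha\in(0,1/2)$. An interval computed from the data is *honest* if it contains $f_h(x_0)$ with probability at least $1-\alpha$ under every $\Pi\in\mathcal M$. Let $\ell_{m,n}(\Pi_0)$ be the infimum, over honest intervals, of the expected length under $\Pi_0$.

**Theorem 2.** Assume that $\Pi_0$ satisfies A1–A3. There are constants $c,C>0$ such that, for all large $n$,
$$
\begin{aligned}
c&\le \ell_{m,n}(\Pi_0)&&\text{if } m\le2,\\
c(\log n)^{-15}&\le \ell_{m,n}(\Pi_0)\le C(\log n)^{-1/6}&&\text{if } m=3,4,5,\\
c\,n^{-1/2}&\le \ell_{m,n}(\Pi_0)\le C\,n^{-1/2}&&\text{if } m\ge6 .
\end{aligned}
$$
The upper bounds do not need A2. They are attained by intervals that do not depend on $\Pi_0$, uniformly over the normal models in $\mathcal M$.

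We do not claim that the exponents $15$ and $1/6$ are sharp.

The following heuristic explains the number six. Given $P$, the mean of a row statistic is a polynomial of degree at most $m$ in $P$. To exclude cancellation, one wants such a polynomial that is nonnegative and vanishes only at normal laws. Let $\varphi$ be the standard normal density. Since
$$1+\delta x=\exp(\delta x-\delta^2x^2/2)\,(1+O(\delta^3)),$$
the line $\delta\mapsto\varphi(x)(1+\delta x)$ stays within $O(\delta^3)$ of the normal family. Along it, the polynomial should be $O(\delta^6)$. If its degree is below six, it then vanishes on the whole line. The proof replaces this reasoning by an explicit construction.

For the unsmoothed density, let $\mathcal M(\beta,L)$ consist of the models in $\mathcal M$ with
$$\int|t|^\beta\,|\mathrm Ee^{itY}|\,dt\le L, \tag{1}$$
where $\beta,L>0$, and take $f$ continuous. Define $\ell^\beta_{m,n}(\Pi_0)$ as above, with target $f(x_0)$ and coverage over $\mathcal M(\beta,L)$.

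**Theorem 3.** Assume that $\Pi_0\in\mathcal M(\beta,L)$ satisfies A1.

1. If $m\ge3$, then $\ell^\beta_{m,n}(\Pi_0)\to0$. If $m\ge6$, then $\ell^\beta_{m,n}(\Pi_0)=O((\log n)^{-\beta/2})$.
2. Suppose also that A2 holds with $x_0\in I$ and that (1) is strict at $\Pi_0$. If $m\le5$, then $\ell^\beta_{m,n}(\Pi_0)\ge c(\log n)^{-15}$ for some $c>0$ and all large $n$.

Six replicates thus give the order familiar from deconvolution with a known normal error [1]. With five, no amount of smoothness takes the exponent past 15. The two cases are therefore provably different for $\beta>30$.

## 3. Construction of the intervals

This section proves the upper bounds in Theorems 2 and 3, apart from Lemma 1. Put $T=1/h\ge1$, so that
$$f_h(x_0)=\int_{-T}^Te^{-itx_0}\kappa(ht)\,\mathrm Ee^{itY}\,dt. \tag{2}$$
Constants here depend only on $B$, $\kappa$ and $\alpha$. For complex $s$ define
$$M(s)=\int e^{sx}P(dx),\qquad \psi(s)=M(s)\,e^{-\mu s-vs^2/2}.$$
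Under A3 we have $\mu^2+v\le B$ and, for $b\geq 0$,
$$|M(s)|\le2e^{B|s|^2/4},\qquad \int(1+|x|)^4e^{b|x|}P(dx)\le e^{C(1+b^2)}. \tag{3}$$

### 3.1. Standard estimator: Three replicates

For real $t$ let $s_1=t(i+1)/2$ and $s_2=t(i-1)/2$. Then $s_1+s_2=it$ and $s_1^2+s_2^2=0$. Hence $e^{s_1X_1+s_2X_2}$ has conditional mean
$$G_t=M(s_1)M(s_2)=e^{it\mu}\psi(s_1)\psi(s_2),$$
which is $e^{itY}$ when $P$ is normal. After symmetrization, this is the two-replicate statistic of [6].

Let $\hat f$ be the real part of (2) with $\mathrm Ee^{itY}$ replaced by the average of this statistic over the rows. The third replicate serves to bound its bias.

**Lemma 1.** Assume A3 and let $R\ge2$. If $\mathrm Ee^{sW}\le3$ for all $s\in[-R,R]$, then
$$\mathrm E|G_t-e^{itY}|\le e^{CT^2}R^{-1/3}\qquad\text{for }|t|\le T.$$

The quantity $\mathrm Ee^{sW}$ is real for real $s$, as the proof in the Appendix shows. Put
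$$\Gamma=e^{C_1T^2},\qquad \tau=\Gamma\sqrt{2/(\alpha n)},$$
with $C_1$ large. By (3), $\hat f$ has standard deviation at most $\Gamma n^{-1/2}$. Under the hypothesis of Lemma 1, its bias is at most $\Gamma R^{-1/3}$.

Let $\hat m(s)$ be the average of $e^{sW}$ over the rows. Cauchy's formula on the circle $|s|=2R$, with (3), gives
$$\mathrm E\max_{|s|\le R}|\hat m(s)-\mathrm Ee^{sW}|\le e^{C_2R^2}n^{-1/2}.$$
Take $R^2=(\log n)/(4C_2)$, so that the right side is $n^{-1/4}$. If $|\hat m|\le2$ on $[-R,R]$, report
$$\hat f\pm(\tau+\Gamma R^{-1/3}). \tag{4}$$
Otherwise report $[-\|g\|_\infty,\|g\|_\infty]$, which always covers.

If the hypothesis of Lemma 1 holds, (4) misses with probability at most $\alpha/2$, by Chebyshev's inequality. If it fails, (4) is reported with probability at most $n^{-1/4}$. The interval is therefore honest for large $n$.

Under A1, $\mathrm Ee^{sW}=1$, so the long interval is reported with probability at most $n^{-1/4}$. The expected length is then at most $e^{CT^2}(\log n)^{-1/6}$.

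### 3.2. A bias-corrected estimator: Six replicates

We measure non-normality by the defect in the differential equation satisfied by a normal transform, as in the Stein–Tikhomirov method [12]:
$$\Delta(u)=M'(u)-(\mu+vu)M(u)=e^{\mu u+vu^2/2}\,\psi'(u).$$
Three replicates give the conditionally unbiased statistic
$$\hat\Delta_{123}(u)=e^{uX_1}\{X_1-X_2-u(X_2-X_3)^2/2\}.$$
Define $\hat\Delta_{456}$ likewise from the next three. The nonnegative quantity
$$D=\frac1{2\pi}\int_0^{2\pi}|\Delta(6Te^{i\vartheta})|^2d\vartheta$$
then has a conditionally unbiased statistic, obtained by replacing $|\Delta|^2$ with $\operatorname{Re}(\hat\Delta_{123}\overline{\hat\Delta_{456}})$. Let $\hat D$ be its average over the rows.

The bias of $G_t$ is of first order in $\Delta$, so bounding it through $\hat D$ would give length $n^{-1/4}$. We remove the first-order term, as in a one-step correction. Let
$$a_u,\,b_u=\tfrac12\Big(it-u\pm\sqrt{-2u^2-(it-u)^2}\Big),$$
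so that $a_u+b_u=it-u$ and $a_u^2+b_u^2=-u^2$. With integrals along line segments, define
$$\dot G_t=G_t-\sum_{j=1}^2\int_0^{s_j}\Delta(u)M(a_u)M(b_u)\,du. \tag{5}$$
The integrand has the conditionally unbiased statistic $\hat\Delta_{123}(u)e^{a_uX_4+b_uX_5}$. Let $\dot f$ be the resulting estimator of (2), formed in the same way as $\hat f$.

The integrand in (5) equals $e^{it\mu}\psi'(u)\psi(a_u)\psi(b_u)$. Since $\psi(0)=1$,
$$e^{-it\mu}\dot G_t-1=(\psi(s_1)-1)(\psi(s_2)-1)-\sum_{j=1}^2\int_0^{s_j}\psi'(u)\{\psi(a_u)\psi(b_u)-1\}\,du .$$
For $|t|\le T$, every argument here lies in the disc of radius $3T$. On that disc Cauchy's formula gives $|\Delta|\le2\sqrt D$. Hence $|\psi'|$ and $|\psi-1|$ are at most $e^{CT^2}\sqrt D$ there, while $|\psi|\le e^{CT^2}$ by (3). Each term on the right therefore contains two factors of order $\sqrt D$, which proves the next lemma.

**Lemma 2.** Assume A3. Almost surely, $|\dot G_t-e^{itY}|\le e^{CT^2}D$ for $|t|\le T$.

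For $C_1$ large enough, the bias of $\dot f$ is at most $\Gamma\,\mathrm ED$. By (3), both $\dot f$ and $\hat D$ have standard deviation at most $\Gamma n^{-1/2}$. Two applications of Chebyshev's inequality show that
$$\dot f\pm\{\tau+\Gamma(|\hat D|+\tau)\} \tag{6}$$
is honest. Under A1 we have $D=0$, so $\mathrm E|\hat D|\le\Gamma n^{-1/2}$ and the expected length is at most $C\Gamma^2n^{-1/2}$. This completes the upper bounds of Theorem 2.

For part 1 of Theorem 3, take $\kappa=1/(2\pi)$. By (1), $|f_h(x_0)-f(x_0)|\le LT^{-\beta}$, so we widen each interval by this amount on both sides. With three replicates, let $T\to\infty$ slowly enough that $e^{CT^2}(\log n)^{-1/6}\to0$. With six, take $T^2=(\log n)/(8C_1)$, which gives expected length $O(n^{-1/4}+(\log n)^{-\beta/2})$.

## 4. Examples

### 4.1. Test case

In the test case of [11], $Z$ is standard bivariate normal and $Y=Z_1+Z_2$. The errors are normal, with standard deviation $1-(1+2^{-1/2}|Z_1-Z_2|)^{-1}$. Both A1 and A2 hold. By Theorem 1, three replicates determine $f$ and two do not.

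If $Z$ is conditioned so that $Y$ lies in a bounded interval, A3 holds for large $B$ and all of Theorem 2 applies. In particular, no bias correction based on five replicates can then carry an honest error bar of polynomially small expected length.

### 4.2. Sodium measurement example

Here the errors are normal with standard deviation $0.6+0.5Y$, and $m=5$. By Theorem 1, the law of the data determines $f$ with no assumption on competing error laws beyond mean zero. Three of the five measurements suffice for this, and two do not.

The upper bounds of Theorem 2 apply when $Y$ is restricted to a bounded interval. The lower bounds for $m\le5$ are not asserted for this example, since the variance is a function of the mean and A2 fails.

## 5. Conclusions

Under A1–A3, the number of replicates needed depends on what may be assumed and what is wanted. Two give root-$n$ intervals for the smoothed density when normality is known. When it is not known, three are necessary and sufficient for honest intervals to shrink. Six are necessary and sufficient for them to shrink at a polynomial rate, and that rate is then root-$n$.

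We have not determined the exact logarithmic order for $m=3,4,5$, or the threshold when the variance is a function of the mean. The constants in (4) and (6) are conservative, and we make no claim about performance at moderate $n$.

## Appendix

We extend $Q_m$ linearly to finite signed measures. We write $\|\cdot\|$ for the total variation norm and $[P]$ for the unit mass at the distribution $P$.

### A.1. A lemma on random entire functions

**Lemma 3.** Let $F$ be a random entire function, nonnegative on $\mathbb R$, with $|F(u)|\le\exp(A+A|u|^{2/3})$ for a constant $A\geq0$. Let $R\ge2$, and suppose that $\mathrm EF\le3$ on $[-R^3,R^3]$. Then
$$\mathrm E\max_{|u|\le r}|F(u)-F(0)|\le C_A\,r/R\qquad(0<r\le R/2).$$

*Proof.* Fix $u$ with $|u|=R$ and $\operatorname{Im}u>0$. Let $\nu$ be harmonic measure at $u$ for the upper half-disc of radius $R^3$. With $\zeta=u/R^3$, the semicircle has measure
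$$\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le CR^{-2}.$$
On the semicircle, $\log|F|\le A+AR^2$. Subharmonicity of $\log|F|$, followed by Jensen's inequality, gives
$$\log|F(u)|\le2CA+\int_{[-R^3,R^3]}\log F\,d\nu\le2CA+\log\Big(1+\int_{[-R^3,R^3]}F\,d\nu\Big).$$
Thus $\mathrm E|F(u)|\le4e^{2CA}$. The same bound holds in the lower half-plane, by conjugation. By Cauchy's formula, the maximum in the statement is at most $2r/R$ times the average of $|F|$ over the circle of radius $R$. ∎

We apply the lemma as follows. Suppose that $M$ is the two-sided Laplace transform of a finite positive measure and is entire. The product $M(s)M(\omega s)M(\omega^2s)$ is invariant under $s\mapsto\omega s$, so it equals $F(s^3)$ for an entire function $F$. For real $s$,
$$F(s^3)=M(s)\,|M(\omega s)|^2\ge0. \tag{7}$$
A bound $|M(s)|\le Ce^{C|s|^2}$ gives the growth condition.

### A.2. Proof of Theorem 1

*Part 1.* Let $\xi$ be standard normal and independent of $P$. Form $F$ from
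$$M_\xi(s)=\int e^{s(x-\xi)-(x-\xi)^2}P(dx),$$
which satisfies $|M_\xi(s)|\le e^{|s|^2/4}$. With $\bar X$ the mean of three replicates,
$$\sum_{j\le3}(X_j-y)^2=3(\bar X-y)^2+\tfrac23|W|^2 .$$
The density of $\xi$ is at most one, and $F\ge0$ on $\mathbb R$. Hence, for real $s$,
$$\mathrm EF(s^3)\le\int\mathrm E\,e^{sW-3(\bar X-y)^2-2|W|^2/3}\,dy=\sqrt{\pi/3}\;\mathrm E\,e^{-2|W|^2/3}\le3 .$$
The equality uses rotation invariance: $e^{sw}$ averages to one over each circle centred at zero.

Let $R\to\infty$ in Lemma 3. Almost surely, $F\equiv F(0)>0$, so $M_\xi$ has no zeros. By Hadamard's factorization theorem it is the exponential of a polynomial of degree at most two. Therefore $e^{-(x-\xi)^2}P(dx)$ is a multiple of a normal law or of a point mass. It follows that $P$ is normal or a point mass.

*Part 2.* Under A1, $W$ is conditionally a centred, circularly symmetric normal variable. By part 1, $\Pi$ is carried by the laws $N(\mu,v)$ with $v\ge0$.

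For any such model, the characteristic function of $(X_1,X_2)$ at $(t/2+w,\,t/2-w)$ is
$$\mathrm E\exp(it\mu-vt^2/4-vw^2).$$
For fixed $t$ this is a Laplace transform in $w^2$. It determines the complex measure $\mathrm E(e^{it\mu};\,v\in\cdot)$. Varying $t$ determines the law of $(\mu,v)$, so $\Pi=\Pi_0$.

*Part 3, constant variance.* Let $v=v_0$ under $\Pi_0$, and let $Q_2(\Pi)=Q_2(\Pi_0)$. Write $\phi_P$ for the characteristic function of $P$.

Under $\Pi$, for any measurable set $\mathcal A$ of distributions, the measure $\Pr(X_1-X_2\in\cdot\,,\ P\in\mathcal A)$ is dominated by $N(0,2v_0)$. Its Fourier transform $\int_{\mathcal A}|\phi_P(t)|^2d\Pi$ lies between $0$ and $e^{-v_0t^2}$.

Hardy's theorem [4] says that a function bounded by $Ce^{-x^2/(2a)}$, with Fourier transform bounded by $Ce^{-at^2/2}$, is a multiple of $e^{-x^2/(2a)}$. Hence the transform equals $\Pi(\mathcal A)e^{-v_0t^2}$. Since $\mathcal A$ is arbitrary, $|\phi_P(t)|^2\equiv e^{-v_0t^2}$ almost surely. By Cramér's theorem [2], independent summands of a normal variable are normal, so $P$ is normal. The last paragraph of part 2 now gives $\Pi=\Pi_0$.

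*Part 3, nonconstant variance.* Neither $\mu$ nor $v$ is constant, so the support of their law contains two points with different means and different positive variances. Choose small disjoint compact neighbourhoods of these points. Let $(\mu_a,v_a)$ and $(\mu_b,v_b)$ be independent draws from the law of $(\mu,v)$ conditioned on the two neighbourhoods. We may arrange that $v_a-v_b$ is bounded below by a positive constant and that $\mu_b-\mu_a$ has a fixed nonzero sign.

The corresponding normal densities satisfy $\gamma_b\le C\gamma_a$. For a small $\zeta>0$, it follows that
$$P_\lambda=(1-\lambda)\gamma_a+\lambda\gamma_b$$
is a probability density for all $\lambda\in[-\zeta,1]$.

Take $(\lambda_0,\dots,\lambda_3)=(-\zeta,0,\frac12,1)$ and $w_j=\prod_{k\ne j}(\lambda_j-\lambda_k)^{-1}$. These are the weights of a third divided difference, with signs $-,+,-,+$. Define
$$\Pi=\Pi_0-\epsilon\,\mathrm E\sum_{j=0}^3w_j[P_{\lambda_j}]. \tag{8}$$
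Mass is removed only at $\gamma_a$ and $\gamma_b$, so $\Pi\ge0$ for small $\epsilon>0$. The weights annihilate quadratics in $\lambda$. Thus $\Pi$ has mass one and $Q_2(\Pi)=Q_2(\Pi_0)$. Under $\Pi$, $Y$ has a density, because $\mu_a$ and $\mu_b$ are independent and have densities.

The law of $Y$ has changed by a compactly supported signed measure. For any smooth real $G$,
$$\sum_jw_jG(\mu(P_{\lambda_j}))=(\mu_b-\mu_a)^3\,G'''(y)/6 \tag{9}$$
for some $y$ in the interval spanned by the four means. Taking $G(y)=y^3$ shows that the change is not zero. ∎

### A.3. Proof of Lemma 1

Form $F$ from the transform $M$ of Section 3. Then $F(s^3)=\mathrm E(e^{sW}|P)$ and $F(0)=1$. Lemma 3 applies, by (3) and (7).

Let $\rho$ be the smaller of $(R/2)^{1/3}$ and the least modulus of a zero of $M$. A zero of modulus at most $y$ forces $\max_{|u|\le y^3}|F(u)-1|\ge1$. Hence $\Pr(\rho\le y)\le Cy^3/R$ for $y<(R/2)^{1/3}$. The same bound is trivial for larger $y$ if $C\ge2$. Integrating,
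$$\mathrm E\rho^{-1}\le CR^{-1/3}. \tag{10}$$

Suppose that $\rho\ge2T$. On $|s|<\rho$ we can write
$$\log M(s)=\mu s+vs^2/2+\sum_{j\ge3}l_js^j,$$
and the real part of this function is at most $\log2+B\rho^2/4$. The Borel–Carathéodory coefficient bound gives $|l_j|\le C\rho^{2-j}$. Thus $|\log\psi(s)|\le CT^3/\rho\le CT^2$ for $|s|\le T$, and so
$$|G_t-e^{itY}|=|\psi(s_1)\psi(s_2)-1|\le e^{CT^2}/\rho .$$
If $\rho<2T$, this inequality follows directly from (3), with a larger $C$. Now apply (10). ∎

### A.4. Models that five replicates cannot separate

Under A2 and A3, the integral of $e^{x^2/B}$ against $N(\mu,v)$ is at most 2 for almost every $(\mu,v)\in I\times J$. By Fatou's lemma this holds throughout $I\times J$. The integral is continuous there and strictly increasing in $v$. Therefore
$$\text{it is at most a constant below 2 on each compact subset of }I\times J. \tag{11}$$

Let $R$ be a large integer and $\Theta=[-1/R,1/R]^2$. Let $\lambda(\theta)$ now denote the density of two independent $N(0,R^{-4})$ variables, and put
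$$\Phi(p)=\int e^{\theta\cdot p}\lambda(\theta)\,d\theta=\exp\{|p|^2/(2R^4)\}.$$
For a real polynomial $q(p)=\sum q_{jk}p_1^jp_2^k$, define the submultiplicative norm
$$|q|_R=\sum|q_{jk}|(3R^3)^{j+k}.$$
The next lemma shows that $q\Phi$ is nearly the Laplace transform of a positive function when $q$ is close to one.

**Lemma 4.** Suppose that $\deg q\le4R^2$ and $|q-1|_R\le1/2$. Then $w_q=q(-\partial_1,-\partial_2)\lambda$ satisfies $\lambda/2\le w_q\le3\lambda/2$ on $\Theta$. Moreover, with an absolute constant $C$,
$$\Big|\int_\Theta e^{\theta\cdot p}w_q(\theta)\,d\theta-q(p)\Phi(p)\Big|\le Ce^{-R^2/5}\qquad\text{for }|p_1|,|p_2|\le5R^2 .$$

*Proof.* With $y=R^2\theta$ and $\mathrm{He}_j$ the Hermite polynomials,
$$w_q/\lambda=\sum q_{jk}R^{2(j+k)}\mathrm{He}_j(y_1)\mathrm{He}_k(y_2).$$
For a standard normal $\xi$ we have $\mathrm{He}_j(y)=\mathrm E(y+i\xi)^j$. Hence $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j\le(3R)^j$ when $|y|\le R$ and $j\le4R^2$. This gives the first assertion.

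Integration by parts shows that the integral over all of $\mathbb R^2$ is $q(p)\Phi(p)$. Since $\mathrm E\,\mathrm{He}_j(\xi)^2=j!\le(2R)^{2j}$, the norm of $w_q/\lambda$ in $L^2(\lambda)$ is at most $|q|_R\le3/2$. For independent standard normal $\xi_1,\xi_2$,
$$\int_{\Theta^c}e^{2\theta\cdot p}\lambda\,d\theta\le\mathrm E\big(e^{10(|\xi_1|+|\xi_2|)};\ \max_j|\xi_j|>R\big)\le Ce^{-2R^2/5}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 5.** Let $\Pi_0$ satisfy A1–A3, and let $f_0$ be its density of $Y$. Let $\chi$ be an infinitely differentiable probability density with compact support in $I$. For each sufficiently small $\epsilon>0$ and all large $R$, there are models $\Pi^\pm\in\mathcal M$ with the following properties.

1. $\|Q_5(\Pi^\pm)-Q_5(\Pi_0)\|\le Ce^{-R^2/5}$.
2. Their densities of $Y$ are $f^\pm=b_R^{-1}(f_0+\epsilon\,\chi*\nu^\pm)$. Here $b_R\to1$, and the $\nu^\pm$ are signed measures on a fixed compact set, with norm bounded independently of $R$ and $\epsilon$.
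3. $R^{30}(f^+-f^-)\to c\,\chi^{(6)}$ uniformly, for some $c>0$.

*Proof.* By rescaling $X$ we may assume that $2\in J$. Put $N=R^2$ and $\delta=10^{-3}R^{-5}$.

*Step 1: an identity in five variables.* For $x\in\mathbb R^5$, let $p_k=\sum_jx_j^k$ and let $e_k$ be the elementary symmetric polynomials. Write $p=(p_1,p_2)$. On $\mathcal Z=\{-3,\dots,3\}$ define
$$d_{\pm1}=\pm392/3,\qquad d_{\pm2}=\mp49/12,\qquad d_0=d_{\pm3}=0 .$$
Then $\sum z^3d_z=\sum z^4=196$ and $\sum z^5d_z=0$. Expanding the product gives
$$
\begin{aligned}
S(x)&:=\sum_{z\in\mathcal Z}(1-\delta d_zp_1)\prod_{j=1}^5(1+\delta zx_j)\\
&=7+28\delta^2e_2-\delta^2\Big(\sum_zzd_z\Big)e_1^2+196\,\delta^4(e_4-e_1e_3).
\end{aligned}
$$
By Newton's identities, $4(e_4-e_1e_3)=e_1^4-4e_1^2e_2+2e_2^2-p_4$, where $e_1=p_1$ and $e_2=(p_1^2-p_2)/2$. Consequently
$$S(x)-7+49\delta^4p_4=H(\delta p_1,\delta^2p_2) \tag{12}$$
for a fixed polynomial $H$ of degree at most four with no constant term. With six variables, a term in $e_6$ would remain. Below, $H$ stands for the right side of (12).

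*Step 2: two positive measures.* For a word $\mathbf z=(z_1,\dots,z_l)\in\mathcal Z^l$ with $0\le l\le N$, put
$$q_{\mathbf z}(p)=\prod_{k\le l}(1-\delta d_{z_k}p_1).$$
Also put $q_*(p)=\sum_{l\le N}H^l/l!$. We have $|q_{\mathbf z}-1|_R\le e^{0.392}-1<1/2$ and $|q_*-1|_R=O(R^{-2})$. All these polynomials have degree at most $4N$, so Lemma 4 applies to them.

For $\theta\in\Theta$ and real $y$, define
$$
\begin{aligned}
u^*_\theta(y)&=\varphi(y)e^{\theta_1y+\theta_2y^2},\\
u_{\theta,\mathbf z}(y)&=u^*_\theta(y)\,e^{49\delta^4y^4}\prod_{k\le l}(1+\delta z_ky)\;1\{|y|\le R\}.
\end{aligned}
$$
Since $N\delta R\to0$, the ratio $u_{\theta,\mathbf z}/u^*_\theta$ is $1+o(1)$ on $[-R,R]$, uniformly in $\theta$ and $\mathbf z$. All these functions are therefore nonnegative and have integral $1+o(1)$. After normalization, $u^*_\theta$ is a normal density whose mean and variance tend uniformly to $0$ and $1$.

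For a nonnegative function $u$ with integral $b>0$, write $[u]=b^5[u/b]$. Then $Q_5([u])$ has density $\prod_ju(x_j)$. Set
$$\Xi=e^{-7}\sum_{l=0}^N\frac1{l!}\sum_{\mathbf z\in\mathcal Z^l}\int_\Theta[u_{\theta,\mathbf z}]\,w_{q_{\mathbf z}}(\theta)\,d\theta,\qquad
\Xi^*=\int_\Theta[u^*_\theta]\,w_{q_*}(\theta)\,d\theta .$$
By Lemma 4 these are positive measures of bounded mass. The second is carried by normal laws.

On the cube $[-R,R]^5$, divide the densities of $Q_5(\Xi)$ and $Q_5(\Xi^*)$ by $\prod_j\varphi(x_j)$. By Lemma 4 and $\sum_l7^l/l!<\infty$, the quotients are, up to $O(e^{-R^2/5})$,
$$\Phi(p)\,e^{49\delta^4p_4-7}\sum_{l\le N}\frac{S^l}{l!}\qquad\text{and}\qquad\Phi(p)\sum_{l\le N}\frac{H^l}{l!}.$$
The functions $\Phi$, $S$, $H$ and $\delta^4p_4$ are bounded on the cube, uniformly in $R$. By (12), both expressions equal $\Phi e^H+O(C^N/N!)$. Outside the cube, $Q_5(\Xi)$ vanishes and $Q_5(\Xi^*)$ has mass $O(e^{-R^2/5})$. Hence
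$$\|Q_5(\Xi)-Q_5(\Xi^*)\|\le Ce^{-R^2/5}. \tag{13}$$

*Step 3: a sixth difference.* The words of length one give the functions $u_{\theta,z}(y)=u_{\theta,\emptyset}(y)(1+\delta zy)$, which lie on a line. Define
$$\Sigma=\frac{e^{-7}}{40}\int_\Theta\sum_{z\in\mathcal Z}(-1)^{z+1}\binom6{z+3}[u_{\theta,z}]\,\lambda(\theta)\,d\theta,\qquad\Xi^\pm=\Xi\pm\Sigma .$$
The binomial coefficients are at most 20, and $w_{q_z}\ge\lambda/2$, so $\Xi^\pm\ge0$. The product $\prod_{j\le5}u_{\theta,z}(x_j)$ has degree at most five in $z$, so $Q_5(\Sigma)=0$. Thus (13) holds with $\Xi^\pm$ in place of $\Xi$.

*Step 4: insertion into $\Pi_0$.* Let $\xi$ have density $\chi$. Independently, let $V$ be uniform on a short closed interval $J'\subset(0,\infty)$ with $1+J'\subset J$. In each of $\Xi^\pm$ and $\Xi^*$, replace every law $P$ by $P*N(\xi,V)$, and average over $(\xi,V)$. Mark the results with a tilde. On rows this operation adds an independent random vector, so it preserves (13).

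For large $R$, the measure $\tilde\Xi^*$ is carried by normal laws with parameters in a fixed compact subset of $I\times J$. Its density there is bounded uniformly in $R$. By A2, $\epsilon\tilde\Xi^*\le\Pi_0$ for small $\epsilon$. Every law charged by $\tilde\Xi^\pm$ is at most $1+o(1)$ times one of these normal laws, and so satisfies A3 by (11). Define
$$\Pi^\pm=b_R^{-1}\big(\Pi_0-\epsilon\tilde\Xi^*+\epsilon\tilde\Xi^\pm\big),$$
where $b_R$ normalizes the mass. It is the same for both signs, and $b_R=1+O(e^{-R^2/5})$ by (13). Properties 1 and 2 follow, with $\nu^\pm$ the image of $\Xi^\pm-\Xi^*$ under $P\mapsto\mu(P)$.

*Step 5: the two densities.* We have
$$f^+(y)-f^-(y)=2\epsilon b_R^{-1}\int\chi(y-\mu(P))\,\Sigma(dP).$$
Let $b$ be the integral of $u_{\theta,\emptyset}$, and let $\mu$ and $v$ be the mean and variance of its normalization. Uniformly on $\Theta$, $(b,\mu,v)\to(1,0,1)$. The function $u_{\theta,z}$ has integral $b(1+\delta z\mu)$ and normalized mean $\mu+\delta zv/(1+\delta z\mu)$. We therefore need the sixth difference in $z$ of
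$$b^5(1+\delta z\mu)^5\,\chi\Big(y-\mu-\frac{\delta zv}{1+\delta z\mu}\Big).$$
Expand $\chi$ about $y-\mu$. The terms of order at most five give polynomials of degree at most five in $z$, which the difference annihilates. The rest is
$$b^5\delta^6z^6v^6\chi^{(6)}(y-\mu)/720+O(\delta^7),$$
uniformly in $y$. The sixth difference of $z^6$ is 720, and $\int_\Theta\lambda\to1$. Hence $\delta^{-6}(f^+-f^-)\to\epsilon e^{-7}\chi^{(6)}/20$ uniformly. This is property 3. ∎

### A.5. Proofs of the lower bounds in Theorems 2 and 3

We use the standard two-point argument [5]. Suppose that $\Pi^+$ and $\Pi^-$ lie in the class over which coverage is required, and that
$$\|Q_m(\Pi^\pm)^{\otimes n}-Q_m(\Pi_0)^{\otimes n}\|\le(1-2\alpha)/4. \tag{14}$$
Under $\Pi_0$, an honest interval then contains both of their target values with probability at least $(1-2\alpha)/2$. Its expected length is at least that multiple of the distance between them.

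The function $g$ is entire, is not identically zero, and tends to zero along the real line. It is therefore not a polynomial, and each of its derivatives has only isolated zeros.

*The case $m\le2$.* Choose an open interval $I'\subset I$ on which $g'''$ has no zero. Let $\Pi^-=\Pi_0$, and let $\Pi^+$ be the model (8), with both neighbourhoods inside $I'\times J$. For small $\zeta$, all four means lie in $I'$. Also $P_{-\zeta}\le(1+\zeta)\gamma_a$, so $\Pi^+\in\mathcal M$ by (11). The row laws coincide, and by (9) the target values differ.

*The case $m\le5$.* Apply Lemma 5 with $R=\lceil\sqrt{10\log n}\rceil$. By property 1, the left side of (14) is at most $Cne^{-R^2/5}\le C/n$.

For Theorem 2, support $\chi$ in an interval on which $g^{(6)}$ has no zero. Then $\int g\chi^{(6)}=\int g^{(6)}\chi\ne0$. By properties 2 and 3, the target values differ by a quantity of order $R^{-30}\asymp(\log n)^{-15}$.

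For Theorem 3, choose $\chi$ with $\chi^{(6)}(x_0)\ne0$. The Fourier transform of $\chi$ decays faster than any power, and (1) is strict at $\Pi_0$. By property 2, $\Pi^\pm\in\mathcal M(\beta,L)$ for small $\epsilon$ and large $R$. Property 3 gives the same separation.

*The case $m\ge6$.* Define $\Pi^\pm\in\mathcal M$ by
$$d\Pi^\pm/d\Pi_0=1\pm\epsilon n^{-1/2}\{g(Y)-\mathrm E_{\Pi_0}g(Y)\}.$$
The chi-square divergence of $Q_m(\Pi^\pm)$ from $Q_m(\Pi_0)$ is at most $\epsilon^2\operatorname{var}g(Y)/n$, so (14) holds for small $\epsilon$. The target values differ by $2\epsilon n^{-1/2}\operatorname{var}g(Y)$. This variance is positive, because $Y$ has a density and $g$ is analytic and nonconstant. ∎
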